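\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Sojourn functionals of isotropic Gaussian random fields and the Pompeiu property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\K\subset\R^d$, $d\ge2$, be a convex body. We consider mean--square continuous Gaussian random fields that are homogeneous and isotropic in space, stationary and ergodic in time, and whose spatial Fourier modes have nonnegative temporal correlations. The covariance may change sign and may decay arbitrarily slowly. We prove that the excursion volume above a given level in $\K\times[0,T]$ is asymptotically normal for every such field if and only if $\K$ has the Pompeiu property. Thus the central limit theorem always holds on polytopes, and it can fail on balls. The same equivalence holds for purely spatial isotropic fields with covariance tending to zero, observed on growing dilates of $\K$. For a given spatiotemporal field in our class, the dilations of $\K$ on which normality fails form a set of Hausdorff dimension zero, which can be residual. These results follow from a necessary and sufficient condition for asymptotic normality in this class, valid for every Hermite rank.
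\end{abstract}

\section{Introduction}

The volume of an excursion set is the first of the Minkowski functionals used to compare Gaussian models with data in cosmology, climate science and imaging (see Adler and Taylor \cite{AT}). Its Hermite rank is one at every level, so it is generally expected to be asymptotically normal, whatever the range of dependence. Under weak dependence this is classical (see Breuer and Major \cite{BM}; Ivanov and Leonenko \cite{IL}; Bulinski, Spodarev and Timmermann \cite{BST12}). For regularly varying covariances with long memory it follows from the reduction principle of Taqqu \cite{Taqqu} and Dobrushin and Major \cite{DM}.

Leonenko and Ruiz--Medina \cite{LR} observe a spatially isotropic field on a fixed convex body $\K$ during a growing time interval. They obtain asymptotic normality without regular variation, assuming that the covariance is nonnegative and that the variance grows fast enough. They also propose to study fields whose memory parameter depends on the spatial frequency. Such fields often have covariances that change sign: at large time lags the most persistent wave number dominates, and the spatial profile approaches a Bessel function. On the whole sphere, Marinucci, Rossi and Vidotto \cite{MRV} found that frequency--dependent memory can make the excursion area non--Gaussian. This raises the question that we answer here. On which convex bodies is the excursion volume asymptotically normal, whatever the memory of each spatial frequency?

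We work in dimension $d\ge2$, with isotropic fields that are ergodic in time and whose spatial Fourier modes have nonnegative temporal correlations (Conditions 1 and 2). Theorem \ref{main} shows that the central limit theorem holds for all these fields exactly when $\K$ has the Pompeiu property of integral geometry. In that case it holds uniformly: the distance to the normal law is controlled by the variance of the time average alone. The theorem covers every level, including zero. It also covers purely spatial isotropic fields with covariance tending to zero, observed on growing dilates of $\K$. For bodies without the Pompeiu property, Theorem \ref{dilation} shows that the exceptional window sizes for a given field have Hausdorff dimension zero, although they can form a residual set.

The closest earlier result for oscillating covariances is the spectral central limit theorem of Maini and Nourdin \cite{MN} for spatial isotropic fields. It requires a negative moment of the spectral measure. In Hermite rank one it excludes the excursion volume at level zero, and it imposes a Fourier decay condition on the window that cubes do not satisfy. They also note that the linear functional of Berry's random wave vanishes on discs of certain radii; this cancellation is the source of our counterexamples. Grotto, Maini and Todino \cite{GMT} determine the variances of the higher chaoses of random waves, and Gass \cite{Gass} gives general spectral criteria for the variance. Recent non--central limit theorems treat Gneiting covariances on growing windows (Leonenko, Maini, Nourdin and Pistolato \cite{LMNP}) and Hilbert space--valued processes (D\"uker, Ruiz--Medina and Zoubouloglou \cite{DRZ}). We are not aware of a published characterization of the windows on which normality is universal.

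In our generality the first chaos need not dominate. Infinitely many chaoses may contribute to the variance, through spatial frequencies that grow with $T$. We therefore replace the reduction to one chaos by a reduction to bounded spatial frequencies (Theorem \ref{red}). Its main ingredient is Proposition \ref{key}, which shows, uniformly over all isotropic spectra, that high frequencies alone cannot destroy normality. We use the fourth moment method (see Nourdin and Peccati \cite{NP}), and the interpretation of chaos variances as return probabilities of random walks (see Marinucci and Peccati \cite{MP}, and \cite{GMT}).

Section \ref{GP} relates the Pompeiu property to the distance between two random points of $\K$. Section \ref{RT} contains the reduction theorem, and Section \ref{SF} applies it to sojourn functionals. Section \ref{EX} gives separable and non--separable examples, including a Rosenblatt type limit for the excursion volume in a ball.

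\section{Geometric probability and the Pompeiu property}\label{GP}

Throughout, $d\ge2$ and $\K\subset\R^d$ is compact and convex, with volume $|\K|>0$. Closed balls are denoted by $B(\zeta,\ell)$, and $B_\ell=B(0,\ell)$. We write $\widehat\nu(x)=\int e^{i\langle x,\xi\rangle}\nu(d\xi)$, and similarly for functions. Let $j_d(|x|)$ be the Fourier transform of the uniform probability $d\theta$ on the unit sphere. The standard Bessel estimate and the divergence theorem give
\begin{equation}\label{decay}
|j_d(r)|\le c_d(1+r)^{-\beta},\quad \beta=\frac{d-1}{2},\qquad
|\widehat{1_\K}(\xi)|\le \frac{c_\K}{|\xi|}.
\end{equation}

For independent uniform points $P_1,P_2$ of $\K$, put
\begin{equation}\label{g}
g_\K(r)=|\K|^2\,\E\, j_d(r|P_1-P_2|)=\int_{S^{d-1}}|\widehat{1_\K}(r\theta)|^2d\theta .
\end{equation}
This function is real analytic and nonnegative. It satisfies $g_\K(0)=|\K|^2$ and $g_{\lambda\K}(r)=\lambda^{2d}g_\K(\lambda r)$. We call its positive zeros the \emph{resonances} of $\K$. Thus $r$ is a resonance when every plane wave of wave number $r$ integrates to zero over $\K$.

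The body $\K$ has the \emph{Pompeiu property} if the only continuous function on $\R^d$ that integrates to zero over every rigid motion of $\K$ is the zero function. We use the following known result (see Brown, Schreiber and Taylor \cite{BST}; Williams \cite{W76}; Berenstein \cite{Ber}).

\begin{quote}
\emph{A convex body has the Pompeiu property if and only if it has no resonance.}
\end{quote}

A convex body with a resonance has a real analytic boundary (Williams \cite{W81}). In particular, all convex polytopes have the Pompeiu property. So do all ellipsoids other than balls. The resonances of the unit ball are the positive zeros of the Bessel function $J_{d/2}$. The recent preprints \cite{Guo,Schiffer} construct convex bodies other than balls that have a resonance; our proofs do not use them.

\section{Reduction theorem for spatiotemporal random fields with arbitrary memory}\label{RT}

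Let $\{Z(x,t),\ x\in\R^d,\ t\in\R\}$ be a measurable, mean--square continuous, centered Gaussian field of unit variance, homogeneous and isotropic in space and stationary in time. Disintegrating its spectral measure, we can write its covariance as
\begin{equation}\label{cov}
C(x,\tau)=\widehat{\mu_\tau}(x),\qquad \mu_\tau(d\xi)=\rho(|\xi|,\tau)\,\mu(d\xi).
\end{equation}
Here $\mu$ is a rotation invariant probability measure. The function $\rho(r,\cdot)$ is real, continuous and positive definite, with $\rho(r,0)=1$. It is the temporal correlation of the modes of wave number $r$.

\medskip
\noindent\textbf{Condition 1}. The field $Z$ is as above, and $\rho\ge0$. Equivalently, $C(\cdot,\tau)$ is positive definite on $\R^d$ for each $\tau$.

\medskip
\noindent\textbf{Condition 2} (ergodicity in time). As $T\to\infty$, $T^{-1}\int_0^TC(0,\tau)d\tau\to0$.
\medskip

Let $\phi$ be the standard normal density, and let $\G=\sum_{q\ge0}\G_qH_q/q!$ be the Hermite expansion of a function in $L^2(\R,\phi(z)dz)$. We always assume that $\G$ is not affine, and put
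\[
m=\min\{q\ge2:\ \G_q\neq0\}.
\]
This is the Hermite rank when $\G_1=0$. Define
\[
A_T=\int_0^T\!\!\int_\K\G(Z(x,t))\,dx\,dt,\qquad
\sigma_T^2=\Var\Big(\frac{A_T}{T}\Big),\qquad
Y_T=\frac{A_T-\E A_T}{T\sigma_T}.
\]
Then
\begin{equation}\label{var}
\sigma_T^2=\sum_{q\ge1}\frac{\G_q^2}{q!}V_{q,T},\qquad
V_{q,T}=\frac1{T^2}\int_{(\K\times[0,T])^2}C^q(x-y,t-s)\,dx\,dt\,dy\,ds .
\end{equation}
Under Condition 1 we have $\sigma_T>0$, by (\ref{tail}) below, and $|C(x,\tau)|\le C(0,\tau)$. Hence Conditions 1 and 2 imply $\sigma_T\to0$. Finally, put
\[
\bar\mu_{q,T}=\frac1T\int_0^T\mu_\tau^{*q}\,d\tau,\qquad p_T(L)=\bar\mu_{1,T}(B_L).
\]

\begin{theorem}\label{red}
Let $Z_n$ be a sequence of fields satisfying \textbf{Condition 1}, let $T_n>0$, and denote by $Y_n,\sigma_n,V_{q,n},p_n(L)$ the corresponding quantities. Assume $\sigma_n\to0$. Then $Y_n$ converges in distribution to $\mathcal N(0,1)$ if and only if, for every $L>0$,
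\begin{equation}\label{crit}
\begin{cases}
p_n(L)^m=o(\sigma_n^2),& \text{if } m\ne3,\\
p_n(L)\,V_{2,n}=o(\sigma_n^2),& \text{if } m=3.
\end{cases}
\end{equation}
For all $m$, it is sufficient that $p_n(L)^{3/2}=o(\sigma_n^2)$ for every $L$, and necessary that $p_n(L)^m=o(\sigma_n^2)$ for every $L$.
\end{theorem}

The statement is invariant under translating $\K$ and rescaling space and time. In the rest of this section we therefore assume $T=1$ and $\K\subset B_{1/8}$, and drop the index $T$. With $D=\K\times[0,1]$,
\begin{equation}\label{low}
\operatorname{Re}\widehat{1_D}(\xi,\omega)\ge|\K|/2\qquad\text{for } |\xi|\le4,\ |\omega|\le1/2 .
\end{equation}
In this section, the constants in $\lesssim$ and $\asymp$ depend only on $d$, $\K$, $\G$ and the chaos order. Dependence on $L$ is shown by a subscript. For functions of $x$, $\|\cdot\|_s$ is the norm of $L^s(B_1)$.

\subsection{Return probabilities}

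The first lemma is a form of Wiener's lemma on positive definite functions (see Shapiro \cite{Sh}). Fix a radial Schwartz function $\psi\ge1_{B_1}$ with $\widehat\psi$ supported in $B_1$. One can take a multiple of $\widehat\chi^{\,2}$, where $\chi\ge0$ is a smooth radial bump supported in $B_{1/2}$.

\begin{lemma}\label{wiener}
If $\gamma$ is a finite measure on $\R^k$, $k\in\{1,d\}$, and $\widehat\gamma\ge0$, then for all $\ell>0$,
\[
\sup_\zeta\gamma(B(\zeta,\ell))\asymp\gamma(B_\ell)\asymp \ell^k\int_{B_{1/\ell}}\widehat\gamma(x)\,dx .
\]
In particular, $\gamma(B_{S\ell})\lesssim S^k\gamma(B_\ell)$ for $S\ge1$.
\end{lemma}

\begin{proof}
Two applications of Parseval's identity give
\[
\gamma(B(\zeta,\ell))\le\int\psi\Big(\frac{\xi-\zeta}{\ell}\Big)\gamma(d\xi)
\lesssim\ell^k\!\int_{B_{1/\ell}}\widehat\gamma
\le\ell^k\!\int\psi(\ell x)\widehat\gamma(x)dx\lesssim\gamma(B_\ell).
\]
The last assertion follows by covering $B_{S\ell}$ with balls of radius $\ell$.
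\end{proof}

Let $f=\widehat\gamma$ and $h=\widehat{\gamma'}$ be nonnegative, continuous, positive definite functions on $\R$. Since $\gamma(B_1)\gamma'(B_1)\le\gamma*\gamma'(B_2)$, Lemma \ref{wiener} yields
\begin{equation}\label{time}
\frac1T\int_0^Tf\lesssim\frac1S\int_0^Sf\quad(0<S\le T),\qquad
\int_0^1f\int_0^1h\lesssim\int_0^1fh .
\end{equation}

Now let $\nu$ be any finite rotation invariant measure on $\R^d$. Write $\nu_{\le L}$ and $\nu_{>L}$ for its restrictions to $B_L$ and to the complement, and put
\[
v_q=v_q(\nu)=\nu^{*q}(B_1),\qquad a_0=\nu(B_1),\qquad a_j=\nu(B_{2^j}\setminus B_{2^{j-1}}),\quad j\ge1 .
\]
Lemma \ref{wiener} applies to the even convolution powers of $\nu$. By (\ref{decay}),
\begin{equation}\label{point}
|\widehat\nu(x)|\lesssim\sum_{j\ge0}a_j(1+2^j|x|)^{-\beta},\qquad |x|\le1 .
\end{equation}

\begin{lemma}\label{walk}
Let $q\ge2$.
\begin{itemize}
\item[(i)] For all $j\ge0$, $a_j\lesssim v_q^{1/q}2^{jd/q}$.
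\item[(ii)] If $\nu(\R^d)\le1$, then $\int_{B_1}|\widehat\nu|^{q+3}\lesssim v_q$.
\item[(iii)] If $\eta=\nu_{>R}$, $\ell\ge1$ and $2\ell\le|\zeta|\le R$, then
$\eta^{*2}(B(\zeta,1))\gtrsim\ell^{1-d}|\zeta|^{-1}\eta^{*2}(B_\ell)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta_1,\theta_2,\dots$ be independent uniform unit vectors.

(i) For $q=2$, cover $B_{2^j}$ by $O(2^{jd})$ disjoint cubes $Q$ of diameter one. Then $v_2\ge\sum_Q\nu(Q)\nu(-Q)\gtrsim2^{-jd}a_j^2$, by the Cauchy--Schwarz inequality.

For $q\ge3$, the sum map on $(S^{d-1})^q$ vanishes at the vertices of a regular planar $q$--gon. It is a submersion there, because two of the vertices are not parallel. By the implicit function theorem, there is $\delta>0$ such that the law of $\sum_i r_i\theta_i$ dominates $\delta$ times Lebesgue measure on $B_\delta$ whenever all $r_i\in[1-\delta,1]$. Consequently,
\[
\mathbb P\Big(\Big|\sum_{i=1}^q r_i\theta_i\Big|\le1\Big)\gtrsim\min(1,R^{-d})\qquad\text{if all } r_i\in[(1-\delta)R,R].
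\]
Each dyadic shell, and also $B_1\setminus B_{1/q}$, is covered by $O(1)$ such thin shells. Choosing the one of largest mass, and using $\nu(B_{1/q})^q\le v_q$, gives (i).

(ii) Put $s=q+3$, so that $s\beta>d$, and let $y_j=v_q2^{jd}$. By (\ref{point}) and (i),
\[
\|\widehat\nu\|_s\lesssim\sum_ja_j2^{-jd/s}\lesssim v_q^{1/s}\sum_j\min(1,y_j^{1/q})\,y_j^{-1/s}\lesssim v_q^{1/s}.
\]

(iii) Fix radii $a,b>R$ and let $X=a\theta_1+b\theta_2$. Then $|X|^2=(a-b)^2+U^2$, where $U=\sqrt{ab}\,|\theta_1+\theta_2|$ has density $\asymp(ab)^{-\beta}u^{d-2}$ on $[0,3R/2]$. The probability that $|X|\le\ell$ is zero unless $|a-b|\le\ell$, and is then $\lesssim(ab)^{-\beta}\ell^{d-1}$.

Suppose $|a-b|\le\ell$ and put $s=|\zeta|$. The event $s\le|X|\le s+1/2$ corresponds to an interval of values of $U$ of length at least $1/2$, contained in $[s/2,s+1/2]$. Given this event, $X\in B(\zeta,1)$ with probability $\gtrsim s^{1-d}$, by isotropy. Hence $\mathbb P(X\in B(\zeta,1))\gtrsim(ab)^{-\beta}s^{-1}$. Compare the two bounds and integrate over $a,b$.
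\end{proof}

\subsection{High spatial frequencies}

For a finite symmetric measure $\eta$, let $W(\eta)$ be the positive operator on $L^2(\K)$ with kernel $\widehat\eta(x-y)$. We have
\begin{equation}\label{op}
\|W(\eta)\|\le\|\widehat\eta\|_1,\qquad \|W(\eta)\|\lesssim\sup_\zeta\eta(B(\zeta,1)).
\end{equation}
The first bound is Young's inequality. For the second, multiply $\widehat\eta$ by a smooth cutoff equal to one on $B_1$. The resulting Fourier multiplier is the convolution of $\eta$ with a fixed Schwartz function. Define
\[
\Lambda(\eta,\eta')=\|W(\eta)^{1/2}W(\eta')^{1/2}\|^2=\|W(\eta')^{1/2}W(\eta)W(\eta')^{1/2}\| .
\]
This quantity is symmetric. In each argument it is increasing, and subadditive under sums and integrals. Moreover,
\begin{equation}\label{lam}
\Lambda(\eta,\eta')\le\|W(\eta)\|\,\|W(\eta')\|,\qquad
\Lambda(\eta,\eta')\le\tr W(\eta)W(\eta')=\int|\widehat{1_\K}|^2d(\eta*\eta').
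\end{equation}

\begin{proposition}\label{key}
Let $1\le r<q$ and $(q,r)\ne(3,2)$. There are numbers $\varepsilon_q(L)$, tending to zero as $L\to\infty$, such that for all large $L$ and every finite rotation invariant measure $\nu$,
\[
\Lambda\big(\nu_{>L}*\nu^{*(r-1)},\,\nu^{*(q-r)}\big)\le\varepsilon_q(L)\,v_q(\nu).
\]
\end{proposition}

\begin{proof}
Denote the left side by $\Lambda$. By (\ref{op}), (\ref{lam}) and H\"older's inequality,
\begin{equation}\label{holder}
\Lambda\lesssim\|\widehat{\nu_{>L}}\|_{q-1}\,\|\widehat\nu\|_{q-1}^{q-1}.
\end{equation}

\emph{Case $q>2d/(d-1)$.} Choose $\kappa$ with $d/q<\kappa<\min\{\beta,d/(q-1)\}$. The $j$th term of (\ref{point}) has $L^{q-1}$ norm $\lesssim a_j2^{-j\kappa}$. Lemma \ref{walk}(i) then gives $\|\widehat\nu\|_{q-1}\lesssim v_q^{1/q}$ and $\|\widehat{\nu_{>L}}\|_{q-1}\lesssim L^{d/q-\kappa}v_q^{1/q}$, and (\ref{holder}) applies. This leaves $q=2$ and $(d,q)\in\{(2,4),(3,3),(2,3)\}$.

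\medskip
\emph{Case $q=2$.} For disjoint unit balls $Q_k$ we have $\sum_k\nu(Q_k)^2\le\nu^{*2}(B_2)\lesssim v_2$. A unit ball that meets $\{|\xi|>L\}$ has $\gtrsim L$ disjoint rotated copies. By (\ref{op}), $\|W(\nu)\|\lesssim v_2^{1/2}$ and $\|W(\nu_{>L})\|\lesssim(v_2/L)^{1/2}$. Hence $\Lambda\lesssim L^{-1/2}v_2$.

\medskip
\emph{Case $d=2$, $q=4$.} Put $\eta=\nu_{>L}$. By Lemma \ref{wiener} and Lemma \ref{walk}(iii) with $\ell=1$,
\[
v_4\gtrsim\eta^{*4}(B_2)\gtrsim\int\eta^{*2}(B(\zeta,1))^2d\zeta
\gtrsim v_2(\eta)^2\int_{2\le|\zeta|\le L}\frac{d\zeta}{|\zeta|^2}\asymp\|\widehat\eta\|_2^4\log L .
\]
Also $\|\widehat\eta\|_4+\|\widehat\nu\|_4\lesssim v_4^{1/4}$, by Lemma \ref{wiener}. Since $\|\widehat\eta\|_3\le\|\widehat\eta\|_2^{1/3}\|\widehat\eta\|_4^{2/3}$, inequality (\ref{holder}) gives $\Lambda\lesssim(\log L)^{-1/12}v_4$.

\medskip
\emph{Case $q=3$, $r=1$, $d\in\{2,3\}$.} We first show that
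\begin{equation}\label{iso}
a_i2^{-i}\,\nu^{*2}(B_\ell)\lesssim\ell^{d-1}\,i^{2d-4}\,v_3,\qquad 1\le\ell\le2^{i-2}.
\end{equation}
Write $\nu=\eta+\eta'$, with $\eta=\nu_{>2^i}$. Since $\widehat\nu^{\,2}\le2\widehat\eta^{\,2}+2\widehat{\eta'}^{2}$, Lemma \ref{wiener} allows us to treat $\eta^{*2}(B_\ell)$ and $\eta'^{*2}(B_\ell)$ separately. Integrating Lemma \ref{walk}(iii) against $\nu(d\zeta)$ over the $i$th shell gives
\[
v_3\gtrsim a_i2^{-i}\ell^{1-d}\eta^{*2}(B_\ell).
\]
For $\eta'$, use (\ref{point}) and $\int_{B_{1/\ell}}|x|^{-2\beta}dx\asymp1/\ell$ to get
\[
\eta'^{*2}(B_\ell)\asymp\ell^d\int_{B_{1/\ell}}\widehat{\eta'}^{2}\lesssim\ell^{d-1}\Big(\sum_{j\le i}a_j2^{-j\beta}\Big)^2 .
\]
We now apply Lemma \ref{walk}(i). If $d=2$, the sum is $\lesssim v_3^{1/3}2^{i/6}$, while $a_i2^{-i}\lesssim v_3^{1/3}2^{-i/3}$. If $d=3$, the sum is $\lesssim i\,v_3^{1/3}$, while $a_i2^{-i}\lesssim v_3^{1/3}$. This proves (\ref{iso}).

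Put $a^*=\sup\{a_i2^{-i(d-1)}:\ 2^i>L\}$. The uniform probability on a sphere of radius $R$ gives mass $\lesssim R^{1-d}$ to any unit ball. Thus (\ref{op}) and Lemma \ref{wiener} yield $\|W(\nu_{>L})\|\lesssim a^*$ and $\|W(\nu^{*2})\|\lesssim v_2$. If $d=3$, then (\ref{iso}) with $\ell=1$ gives
\[
\Lambda\lesssim a^*v_2\lesssim L^{-1}(\log L)^2v_3 .
\]

If $d=2$, inequality (\ref{iso}) only gives
\begin{equation}\label{iso2}
a^*v_2\lesssim v_3,\qquad a^*\nu^{*2}(B_\ell)\lesssim\ell\,v_3\quad(1\le\ell\le L/4).
\end{equation}
Take $\ell=L^{1/7}$ and $S=\ell^3$, and split $\gamma=\nu^{*2}$ as $\gamma_{\le S}+\gamma_{>S}$. The total mass of $\gamma_{\le S}$ is $\lesssim S^2v_2$. By (\ref{decay}) and the trace bound in (\ref{lam}),
\[
\Lambda(\nu_{>L},\gamma_{\le S})\lesssim S^2v_2\sum_{2^i>L}a_i2^{-2i}\lesssim \frac{S^2v_2a^*}{L}\lesssim \frac{v_3}{\ell}.
\]
Since $\widehat\psi$ and $\widehat\nu$ are radial, for $|\zeta|\ge S-1$ we have
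\begin{align*}
\gamma(B(\zeta,1))&\le\int\psi(\xi-\zeta)\gamma(d\xi)=\frac1{4\pi^2}\int_{B_1}\widehat\psi(x)\,\widehat\nu(x)^2j_2(|\zeta||x|)\,dx\\
&\lesssim\ell^{-2}\nu^{*2}(B_\ell)+(\ell/S)^{1/2}v_2 .
\end{align*}
Here we split the integral at $|x|=1/\ell$ and used Lemma \ref{wiener} on both parts. By (\ref{op}) and (\ref{iso2}), $\Lambda(\nu_{>L},\gamma_{>S})\lesssim v_3/\ell$. Altogether $\Lambda\lesssim L^{-1/7}v_3$.
\end{proof}

\subsection{Proof of the reduction theorem}

\begin{proof}[Proof of Theorem \ref{red}]
We omit the index $n$, and pass to subsequences when convenient. For fixed $L$, put $\pi(\tau)=\mu_\tau(B_L)\in[0,1]$ and $p=p(L)=\int_0^1\pi$.

\medskip
\emph{Step 1: variances.} Apply (\ref{time}) to products of the functions $\rho(|\xi_i|,\cdot)$, and integrate over the $\xi_i$. The first inequality, with $S=1/2$, and (\ref{low}) give
\begin{equation}\label{Vq}
V_q=2\int_0^1(1-\tau)\int|\widehat{1_\K}|^2d\mu_\tau^{*q}\,d\tau\asymp\int|\widehat{1_\K}|^2d\bar\mu_q\gtrsim\int_0^1v_q(\mu_\tau)d\tau .
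\end{equation}
The second gives $\bar\mu_r*\bar\mu_{q-r}\lesssim\bar\mu_q$ as measures. Hence, by the binomial formula,
\begin{equation}\label{two}
\int_0^1\!\!\int_0^1v_q(\mu_s+\mu_t)\,ds\,dt\lesssim V_q .
\end{equation}
We have $V_q\lesssim\sigma^2$ whenever $\G_q\ne0$. Thus Lemma \ref{walk}(i)--(ii) and (\ref{Vq}), with $q=m$, imply
\begin{equation}\label{tail}
p^m\le\int_0^1\pi^m\lesssim_L\sigma^2,\qquad \int_{D^2}|C|^{m+3}\lesssim\sigma^2 .
\end{equation}
In particular $p\to0$, and $V_q/\sigma^2$ is bounded uniformly in $n$ and $q\ge m+3$.

Write $\int_DH_q(Z)=I_q(f_q)$ as a multiple Wiener--It\^o integral, so that $\|f_q\|^2=V_q$ and
\begin{equation}\label{chaos}
Y=\sum_{q\ge1}Y^{(q)},\qquad Y^{(q)}=\frac{\G_q}{q!\,\sigma}I_q(f_q).
\end{equation}
By the last observation, this series converges in $L^2$ uniformly in $n$.

\medskip
\emph{Step 2: contractions.} Let $\mathbf A_r$ be the operator on $L^2(D)$ with kernel $C^r$. Each $W(\mu^{*r}_{t-s})$ is positive, by Condition 1. Therefore, for $h\in L^2(D)$ and $h_s=h(\cdot,s)$,
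\[
\langle h,\mathbf A_rh\rangle\le\int_0^1\!\!\int_0^1\langle h_s,W(\mu_{t-s}^{*r})h_s\rangle\,dt\,ds\le2\int_0^1\langle h_s,W(\bar\mu_r)h_s\rangle\,ds .
\]
So the positive operator $\mathbf M=\mathbf A_{q-r}^{1/2}\mathbf A_r\mathbf A_{q-r}^{1/2}$ has norm at most $4\Lambda(\bar\mu_r,\bar\mu_{q-r})$. Its trace is $V_q$. For $1\le r<q$ we obtain
\begin{equation}\label{contr0}
\|f_q\otimes_rf_q\|^2=\tr \mathbf M^2\le4V_q\int_0^1\!\!\int_0^1\Lambda\big(\mu_s^{*r},\mu_t^{*(q-r)}\big)\,ds\,dt .
\end{equation}

Now use the inequality $\eta^{*k}\le(\eta_{\le L})^{*k}+k\,\eta_{>L}*\eta^{*(k-1)}$. If $q\ne3$, apply it to both arguments of $\Lambda$. If $q=3$, assume $r=1$ by symmetry, and apply it to the first argument only. The terms so produced that contain a high--frequency factor are bounded by Proposition \ref{key} with $\nu=\mu_s+\mu_t$. The remaining term is bounded by (\ref{op}) and (\ref{lam}). With (\ref{two}), this yields
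\begin{equation}\label{contr}
\|f_q\otimes_rf_q\|^2\lesssim V_q\big(\varepsilon_q(L)V_q+E_q\big),\qquad
E_q=\begin{cases}p\int_0^1\pi^{q-1},&q\ne3,\\ p\,V_2,&q=3.\end{cases}
\end{equation}
We also used $\int\pi^r\int\pi^{q-r}\le\int\pi\int\pi^{q-1}$, which follows from H\"older's inequality.

If $q>m$, then $E_q\lesssim_Lp\,\sigma^2=o(\sigma^2)$. This follows from (\ref{tail}), or from $V_2\lesssim\sigma^2$ when $q=3$. Letting $n\to\infty$ and then $L\to\infty$, we get, without using (\ref{crit}),
\begin{equation}\label{vanish}
\|f_q\otimes_rf_q\|=o(\sigma^2),\qquad 1\le r<q,
\end{equation}
for every $q>m$ with $\G_q\neq0$.

\medskip
\emph{Step 3: sufficiency.} By H\"older's inequality and (\ref{tail}),
\begin{equation}\label{hold2}
p\int_0^1\pi^{m-1}\lesssim_L(p^m/\sigma^2)^{1/m}\,\sigma^2 .
\end{equation}
So (\ref{crit}) implies $E_m=o(\sigma^2)$, and (\ref{vanish}) also holds for $q=m$. Along a subsequence, the variances of all $Y^{(q)}$ converge. Convergent variances, vanishing contractions and uniform convergence of (\ref{chaos}) imply asymptotic normality \cite[Theorem 6.3.1]{NP}.

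If $p^{3/2}=o(\sigma^2)$, then (\ref{crit}) holds. Indeed $p^m\le p^{3/2}$, and for $m=3$ we have $V_2\lesssim(\int_{D^2}C^6)^{1/3}\lesssim\sigma^{2/3}$ by (\ref{tail}).

\medskip
\emph{Step 4: consequences of normality.} Assume now that $Y$ converges to $\mathcal N(0,1)$. Along a subsequence, $(Y^{(q)})_{q\ge1}$ converges in distribution to some $(U_q)_{q\ge1}$. All mixed moments converge, by hypercontractivity, and $\sum_qU_q$ is standard normal. By (\ref{vanish}) and the Peccati--Tudor theorem \cite[Theorem 6.2.3]{NP}, $(U_q)_{q>m}$ is a centered Gaussian sequence. For $1\le r\le s\le m<q$ with $\G_s\G_q\ne0$,
\[
\|f_q\otimes_rf_s\|^2\le\|f_q\otimes_{q-r}f_q\|\,\|f_s\|^2=o(\sigma^4).
\]
When all contractions between two $L^2$--bounded blocks of multiple integrals vanish in the limit, their mixed moments factorize in the limit (Nourdin and Rosi\'nski \cite[Theorem 3.4]{NR}). Hence, for every $k\geq 1$,
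\[
\E(U_1+U_m)^{2k}\le\E\Big(\sum_qU_q\Big)^{2k}\le2^kk! .
\]

Expand $f=f_m/\sigma$ in an orthonormal basis whose first element is an arbitrary unit vector $h=h_n$. Let $P=\sum f_{i_1\dots i_m}z_{i_1}\cdots z_{i_m}$, where the $z_i$ are independent standard complex Gaussian variables. The highest chaos component of $(Y^{(1)}+Y^{(m)})^k$ is $(\G_m/m!)^kI_{mk}(f^{\otimes k})$. Moreover,
\[
\E\, I_{mk}(f^{\otimes k})^2=(mk)!\,\|\operatorname{sym}f^{\otimes k}\|^2=\E|P|^{2k}.
\]
Write $P=\sum_{j=0}^mz_1^jP_j$, with $P_j$ independent of $z_1$. The term $z_1^jP_j$ is obtained from $P$ by averaging against a character over the argument of $z_1$, which does not increase the $L^{2k}$ norm. Therefore
\begin{equation}\label{moments}
\limsup_{n}\,(jk)!\,\E|P_j|^{2k}\le\limsup_n\E|P|^{2k}\le c^kk!,
\end{equation}
with $c$ independent of $k$. Letting $k\to\infty$ shows that $\E|P_j|^2\to0$ for $j\ge2$. Since $P_m=\langle f,h^{\otimes m}\rangle$ and $h_n$ was arbitrary, polarization gives
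\begin{equation}\label{inj}
\sup_{\|h_i\|\le1}|\langle f_m,h_1\otimes\dots\otimes h_m\rangle|=o(\sigma).
\end{equation}

If $m=3$, then $P_1$ is a quadratic form. Diagonalizing it, and using the multinomial formula and $\E|z_i|^{4l}=(2l)!\ge2^ll!$, we get $\E|P_1|^{2k}\ge k!\,(\E|P_1|^2)^k$. So (\ref{moments}) also forces $\E|P_1|^2\to0$. Then $\E|\partial P/\partial z_1|^2\to0$, that is,
\begin{equation}\label{inj3}
\sup_{\|h\|\le1}\|f_3\otimes_1h\|=o(\sigma).
\end{equation}
By linearity, (\ref{inj}) and (\ref{inj3}) extend to complex vectors.

\medskip
\emph{Step 5: necessity.} Let $F$ be the spectral measure of $Z$ on $\R^{d+1}$. In the spectral representation on $L^2(F)$, we have $f_m(\lambda_1,\dots,\lambda_m)=\widehat{1_D}(\lambda_1+\dots+\lambda_m)$. Put $\delta=1/(2m)$. Lemma \ref{wiener}, applied in the time variable, gives
\[
F^{*q}(Q\times[-\delta,\delta])\asymp\bar\mu_q(Q)\qquad\text{for Borel sets } Q\subset\R^d .
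\]
Choose $\xi_1\in B_L$ with $\bar\mu_1(B(\xi_1,\delta))\gtrsim_Lp$, and rotations $\xi_2,\dots,\xi_m$ of $\xi_1$ with $\sum_i\xi_i=0$. The sets $Q_i=B(\xi_i,\delta)\times[-\delta,\delta]$ have the same measure $F(Q_i)\gtrsim_Lp$. We may assume $p>0$, and put $h_i=F(Q_i)^{-1/2}1_{Q_i}$. By (\ref{low}),
\[
|\langle f_m,h_1\otimes\dots\otimes h_m\rangle|\gtrsim_Lp^{m/2}.
\]
Thus (\ref{inj}) gives $p^m=o(\sigma^2)$.

If $m=3$, then (\ref{low}) also gives
\[
\|f_3\otimes_1h_1\|^2\gtrsim_Lp\,\bar\mu_2(B(\xi_1,3))\gtrsim_Lp\int_0^1v_2\big((\mu_\tau)_{>L}\big)d\tau .
\]
The last inequality is trivial if $|\xi_1|<2$, and follows from Lemma \ref{walk}(iii) otherwise. By Lemma \ref{wiener},
\[
V_2\lesssim\int_0^1\pi^2+\int_0^1v_2\big((\mu_\tau)_{>L}\big)d\tau .
\]
Hence (\ref{hold2}) and (\ref{inj3}) give $pV_2=o(\sigma^2)$.
\end{proof}

\section{Sojourn functionals}\label{SF}

We return to a general convex body $\K$ and a general $T$. The first Minkowski functional
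\[
M_T(u)=\big|\{(x,t)\in\K\times[0,T]:\ Z(x,t)\ge u\}\big|
\]
is $A_T$ for $\G=1_{[u,\infty)}$, whose coefficients are $\G_q=\phi(u)H_{q-1}(u)$, $q\geq1$. So $\G_1\ne0$ at every level, with $m=2$ for $u\ne0$ and $m=3$ for $u=0$. The geometry of the window enters through (\ref{g}) and (\ref{Vq}). If $\G_1\ne0$, then
\begin{equation}\label{first}
\sigma_T^2\gtrsim V_{1,T}\asymp\int g_\K(|\xi|)\,\bar\mu_{1,T}(d\xi),
\end{equation}
with constants independent of the field and of $T$.

\begin{theorem}\label{main}
Let $\K\subset\R^d$, $d\ge2$, be a convex body. Fix a non--affine $\G\in L^2(\R,\phi(z)dz)$ with $\G_1\ne0$, for instance $\G=1_{[u,\infty)}$ for any $u\in\R$. The following are equivalent.
\begin{itemize}
\item[(i)] $\K$ has the Pompeiu property.
\item[(ii)] For every field satisfying \textbf{Conditions 1} and \textbf{2}, $Y_T$ converges in distribution to $\mathcal N(0,1)$ as $T\to\infty$.
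\item[(iii)] For every measurable, centered, unit variance, homogeneous and isotropic Gaussian field $X$ on $\R^d$ with continuous covariance tending to zero at infinity, the standardized integral $\int_{R\K}\G(X(x))dx$ converges in distribution to $\mathcal N(0,1)$ as $R\to\infty$.
\item[(iv)] There is a function $\omega$, depending only on $\K$ and $\G$, with $\omega(s)\to0$ as $s\to0$, such that for every field satisfying \textbf{Condition 1} and every $T>0$,
\[
\sup_{y\in\R}|\mathbb P(Y_T\le y)-\Phi(y)|\le\omega(\sigma_T),
\]
where $\Phi$ is the standard normal distribution function.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i), and take any sequence of fields and times with $\sigma_n\to0$. The function $g_\K$ has a positive minimum on $[0,L]$, so (\ref{first}) gives $p_n(L)\lesssim_L\sigma_n^2$. Hence $p_n(L)^{3/2}=o(\sigma_n^2)$, and $Y_n$ is asymptotically normal by Theorem \ref{red}. Since the sequence was arbitrary, (iv) follows.

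Statement (iv) implies (ii), because $\sigma_T\to0$. It also implies (iii): take $Z(x,t)=X(Rx)$, which satisfies Condition 1 with $\rho\equiv1$. The corresponding variance tends to zero as $R\to\infty$, by (\ref{var}) and dominated convergence.

Suppose now that $\K$ has a resonance $r_0$. For $0<\alpha<1/m$, the covariance
\begin{equation}\label{mono}
C(x,\tau)=j_d(r_0|x|)(1+|\tau|)^{-\alpha}
\end{equation}
satisfies Conditions 1 and 2, and $V_{1,T}=0$. Thus $\sigma_T^2\lesssim T^{-m\alpha}\asymp p_T(r_0)^m$. By Theorem \ref{red}, (ii) fails.

To disprove (iii), let $w_n=c\,2^{-n!}$, with $\sum_{n\ge1}w_n=1$, and $\epsilon_n=2^{-(n+1)!}$. Then
\begin{equation}\label{weights}
\sum_{k>n}w_k\lesssim\epsilon_n=o(w_n^m).
\end{equation}
Choose $R_n$ with $R_{n-1}\le\epsilon_n^2R_n$, and let $X$ have covariance $\sum_kw_kj_d(r_0|x|/R_k)$, which tends to zero at infinity. The covariance of $X(R_n\,\cdot)$ is $w_nj_d(r_0|x|)+e_n(x)$, where $|e_n|\le1$. By (\ref{decay}) and (\ref{weights}),
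\[
\int_{\K^2}|e_n(x-y)|\,dx\,dy\lesssim\epsilon_n .
\]
The main term contributes nothing to $V_{1,n}$, so $V_{1,n}\lesssim\epsilon_n$. Also $V_{q,n}\lesssim w_n^m+\epsilon_n$, uniformly in $q\ge m$. Hence $\sigma_n^2\lesssim w_n^m\le p_n(r_0)^m$, and Theorem \ref{red} excludes normality along $R_n$.
\end{proof}

On a ball, therefore, the central limit theorem can fail. The next result shows for how many radii it can fail when the field is given.

\begin{theorem}\label{dilation}
Let $\K\subset\R^d$, $d\ge2$, be a convex body, and let $Y_T^\lambda$ denote $Y_T$ for the window $\lambda\K$.
\begin{itemize}
\item[(a)] For every field satisfying \textbf{Conditions 1} and \textbf{2}, there is a set $\mathcal E\subset(0,\infty)$ of Hausdorff dimension zero such that $Y_T^\lambda$ converges in distribution to $\mathcal N(0,1)$ for all $\lambda\notin\mathcal E$ and all non--affine $\G$ with $\G_1\ne0$.
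\item[(b)] If $\K$ does not have the Pompeiu property, there is such a field for which this convergence fails, for all these $\G$, on a dense $G_\delta$ set of values of $\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Fix positive integers $L,M$; constants may depend on them. Let $S_n$ be the set of $\lambda\in(0,M]$ for which some $T>0$ satisfies
\[
2^{-n-1}<p_T(L)\le2^{-n},\qquad\int g_\K(\lambda|\xi|)\,\bar\mu_{1,T}(d\xi)\le M2^{-3n/2}.
\]
If normality fails at $\lambda$, then by Theorem \ref{red} there is an integer $L$ such that $\sigma_T^2=O(p_T(L)^{3/2})$ along a sequence $T\to\infty$. Also $p_T(L)\to0$, by Condition 2. By (\ref{first}), $\lambda\in\limsup_nS_n$ for some $L,M$. It suffices to show that each of these countably many sets has dimension zero.

Take $\lambda_1,\dots,\lambda_N\in S_n$, and let $T$ be the largest of the corresponding times $T_i$. By (\ref{time}), $\bar\mu_{1,T}\lesssim\bar\mu_{1,T_i}$ for each $i$. Hence
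\[
\frac1{p_T(L)}\int_{B_L}\sum_{i=1}^Ng_\K(\lambda_i|\xi|)\,\bar\mu_{1,T}(d\xi)\lesssim N2^{-n/2}.
\]
So there is $r\le L$ such that $g_\K(\lambda_ir)\lesssim2^{-n/2}$ for at least half of the indices $i$.

The analytic function $g_\K$ has a finite number $J$ of zeros in $[0,LM]$, all positive and of order at most some $k$. For large $n$, each of these numbers $\lambda_ir$ lies within $O(2^{-n/(2k)})$ of a zero. In particular, $r$ is bounded below. If the $\lambda_i$ are separated by a sufficiently large multiple of $2^{-n/(2k)}$, it follows that $N\le2J$. Thus $S_n$ is covered by $2J$ intervals of length $O(2^{-n/(2k)})$. Every positive power of these lengths is summable in $n$, so $\limsup_nS_n$ has Hausdorff dimension zero.

(b) Let $r_0$ be a resonance, and let $\lambda_n$ enumerate the positive rationals. Take $w_n,\epsilon_n$ as in (\ref{weights}), and choose $T_n$ with $T_{n-1}\le\epsilon_nT_n$. The covariance
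\[
C(x,\tau)=\sum_kw_k\,j_d(r_0|x|/\lambda_k)\,e^{-|\tau|/T_k}
\]
satisfies Conditions 1 and 2. The set of $\lambda$ such that $|\lambda/\lambda_n-1|<\epsilon_n$ for infinitely many $n$ is a dense $G_\delta$. Fix such a $\lambda$, and consider these $n$, with $T=T_n$.

The absolute values of the terms $k\ne n$ have total time average $O(\epsilon_n)$, and $g_\K(r_0\lambda/\lambda_n)=O(\epsilon_n)$. As in the proof of Theorem \ref{main}, $\sigma_{T_n}^2=O(w_n^m)$ on the window $\lambda\K$. On the other hand, $p_{T_n}(2r_0/\lambda)\ge w_n/2$. Theorem \ref{red} excludes normality.
\end{proof}

\section{Examples}\label{EX}

In this section constants may depend on the field. We first identify the non--Gaussian limit in a regular situation, by the classical argument of \cite{DM,Taqqu}. For $0<\alpha<1/2$, let $\gamma_k$ be the eigenvalues of the kernel $|s-t|^{-\alpha}$ on $L^2[0,1]$. The Rosenblatt variable is $\mathcal R=\sum_k\gamma_k(N_k^2-1)$, with independent standard normal $N_k$.

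\begin{proposition}\label{ros}
Under \textbf{Condition 1}, let $c(\tau)=C(0,\tau)$ be regularly varying with index $-\alpha\in(-1/2,0)$, and let $\mu_\tau/c(\tau)$ converge weakly to a probability measure $\nu$ as $\tau\to\infty$. Assume that $\G_2\ne0$ and $\G_1^2\int g_\K(|\xi|)\mu_\tau(d\xi)=o(c(\tau)^2)$. Then, in distribution,
\[
\frac{A_T-\E A_T}{Tc(T)}\longrightarrow\frac{\G_2}{2}\sum_j\kappa_j\mathcal R_j,
\]
where $\kappa_j$ are the eigenvalues of $W(\nu)$, and $\mathcal R_j$ are independent copies of $\mathcal R$.
\end{proposition}

\begin{proof}
By Karamata's theorem, $\int_0^Tc^2\sim Tc(T)^2/(1-2\alpha)\to\infty$. Hence $\G_1^2V_{1,T}$ and $\sup_{q\ge3}V_{q,T}$ are $o(c(T)^2)$, and only the second chaos remains. The kernel $C(x-y,T(t-s))/c(T)$ on $(\K\times[0,1])^2$ converges almost everywhere to $\widehat\nu(x-y)|t-s|^{-\alpha}$. It is dominated by $c(T|t-s|)/c(T)$, which converges in $L^2$, so the kernel itself converges in $L^2$. Its eigenvalues $\ell_{i,T}$ then converge in $\ell^2$ to the ordered products $\kappa_j\gamma_k$. The result follows, since the normalized second chaos has the law of $\frac12\G_2\sum_i\ell_{i,T}(N_i^2-1)$.
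\end{proof}

\subsection{Separable covariance structures}

Let $C(x,\tau)=C_{\mathcal S}(|x|)C_{\mathcal T}(\tau)$, where $C_{\mathcal T}\ge0$ tends to zero and $C_{\mathcal S}$ is any continuous isotropic correlation function. Conditions 1 and 2 hold, so $M_T(u)$ is asymptotically normal on every Pompeiu body. For the covariance (\ref{mono}) at a resonance, with $u\neq0$ and $\alpha<1/2$, Proposition \ref{ros} gives a Rosenblatt type limit instead.

\subsection{Non--separable covariance functions}

\emph{Gneiting class.} At each time lag, a covariance of the class of Gneiting \cite{Gn} is a positive mixture of Gaussian functions of $x$, so Condition 1 holds. Condition 2 holds as soon as $C(0,\tau)\to0$. On a Pompeiu body, no further restriction on the parameters is needed.

\medskip
\emph{Frequency--dependent memory.} Let $\rho(r,\tau)=(1+|\tau|)^{-\alpha(r)}$, a model of the kind proposed in \cite{LR}. For every measurable $\alpha>0$ and every $\mu$, Theorem \ref{main} gives the asymptotic normality of $M_T(u)$ on Pompeiu bodies.

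Normality holds on every convex body if, in addition, $\inf\alpha>0$ and $\mu$ gives no mass to the resonant spheres. To see this, fix $L$ with $\mu(B_L)>0$. Let $a>0$ be the minimum of $1$ and the $\mu$--essential infimum of $\alpha(|\xi|)$ on $B_L$. Then $p_T(L)\le T^{-a+o(1)}$, while (\ref{first}) gives $\sigma_T^2\ge T^{-a-o(1)}$. Hence $p_T(L)^{3/2}=o(\sigma_T^2)$.

\medskip
\emph{Slow relaxation at one wave number.} Normality can also fail when $\mu$ has a density. Suppose that $|\xi|$ has a bounded continuous density under $\mu$, positive at some $r_0>0$, and let
\[
\rho(r,\tau)=\exp\big(-|\tau|\,|r-r_0|^{1/\alpha}\big),\qquad0<\alpha<1/2 .
\]
The substitution $r=r_0+\tau^{-\alpha}y$ shows that $c(\tau)\sim c_0\tau^{-\alpha}$, and that $\mu_\tau/c(\tau)$ tends to the uniform probability on the sphere of radius $r_0$.

If $r_0$ is not a resonance, then $\sigma_T^2\asymp T^{-\alpha}\gtrsim p_T(L)$. So $M_T(u)$ is asymptotically normal, with variance of order $T^{2-\alpha}$.

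If $r_0$ is a resonance, then $g_\K(r)\lesssim(r-r_0)^2$, and $\int g_\K(|\xi|)\mu_\tau(d\xi)=O(\tau^{-3\alpha})$. For $u\ne0$, Proposition \ref{ros} gives
\[
\frac{M_T(u)-T|\K|(1-\Phi(u))}{c_0T^{1-\alpha}}\longrightarrow\frac{u\phi(u)}2\sum_j\kappa_j\mathcal R_j,
\]
where $\kappa_j$ are the eigenvalues of the kernel $j_d(r_0|x-y|)$ on $\K$. This is a Euclidean counterpart of the composite Rosenblatt limit in \cite{MRV}. For $u=0$ and $\alpha<1/3$, we have $\sigma_T^2\lesssim T^{-3\alpha}\asymp p_T(2r_0)^3$, so normality fails at level zero as well.

\section{Discussion}

Under Conditions 1 and 2, the only obstruction to asymptotic normality of the excursion volume is a wave number that the window averages to zero. Theorem \ref{red} confines any obstruction to bounded frequencies, and without resonances the first chaos dominates there. On the whole sphere, every nonconstant spherical harmonic averages to zero, which is the corresponding mechanism in \cite{MRV}. In practice, a rectangular window gives a normal limit for every field in our class. On a disc, a given field can have exceptional radii.

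The sign assumption in Condition 1 cannot simply be removed, because cyclical long memory gives a different obstruction (compare Rosenblatt \cite{Ros}). Take $C(x,\tau)=C_{\mathcal S}(|x|)(1+|\tau|)^{-\alpha}\cos\tau$, with $0<\alpha<1/2$. Then $V_{1,T}=O(1/T)$, and the second chaos dominates for $u\ne0$. The operator norm and the Hilbert--Schmidt norm of the covariance operator on $\K\times[0,T]$ are both of order $T^{1-\alpha}$. So this chaos is not asymptotically normal on any window.

We have not computed the modulus $\omega$ of Theorem \ref{main}, and the limit at a resonance is identified only under the assumptions of Proposition \ref{ros}. The other Minkowski functionals are not treated here. Their first chaoses contain boundary integrals, which may lead to different exceptional windows.

\end{document}
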